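# Infection Spreading and Adaptive Source Identification: A Worst-Case Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hide and seek game of Luo, Tay and Leng, an infection source slows its spread to evade a network administrator, who pays to probe nodes near a Jordan center. We determine how well the administrator can do on an arbitrary known network if probes are adaptive and reveal a node's infection time and infector. All edges have the same maximum rate. We require that, at every time up to the observation, the source has infected at least a fraction $1-\varepsilon$ of the number of nodes that flooding had infected $k$ time units earlier. Let $n$ nodes be infected, let $\varepsilon\le 1/2$, and suppose that $k\ge1$ or $\varepsilon\ge n^{-1/4}$. We prove that the optimal expected number of probes, in the worst case over networks, is

$$\Theta\Big(\min\big\{\sqrt n,\ \max\{k,\ (kn)^{1/4},\ (\varepsilon n)^{1/3}\}\big\}\Big).$$

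The lower bound holds on networks of maximum degree four. The upper bound is attained by one strategy that knows neither $k$ nor $\varepsilon$. For $\varepsilon=0$, any lag $k<1$ leaves the source exposed to $O(\log n)$ probes, whereas the lag $k=1$ can force $\Theta(n^{1/4})$.

## I. Introduction

The origin of a rumor or a computer virus can often be estimated from the set of infected nodes [2], [3]. A source that controls its spreading can frustrate such estimates by giving up some speed [4], [5]. Luo, Tay and Leng [1] turned this conflict into a game. Their source chooses an infection rate for each edge and is rewarded for the number of infected nodes. Their administrator pays to probe a ball around a Jordan center of the infected set. On trees they proposed the Dominant Infection Strategy (DIS), which moves that center a prescribed distance $d_s$, the safety margin, from the source. On a regular tree of degree at least three, the ball needed to catch the source then has size exponential in $d_s$.

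Graphs with cycles, other estimators, side information and multi-stage play were left open in [1]. These questions meet in a natural way. An administrator who examines a machine can read when it was infected and by whom, and can then decide which machine to examine next. We ask how far this reduces the probing cost against a source that must still spread quickly.

Probes that report a time and an infector go back to Pinto, Thiran and Vetterli [6]. Adaptive querying has since been analyzed for random spreading on paths [7] and regular trees [8], and for repeated infections of temporal networks [9]. Those works do not constrain an adversarial source by the size of its infection, which is the quantity rewarded in [1].

Our main contributions are as follows. Throughout, the network is known, edge rates have a common upper bound, and the source is *$(k,\varepsilon)$-efficient*: it keeps up with flooding in the sense described in the abstract. We assume that $\varepsilon\le1/2$, and that $k\ge1$ or $\varepsilon\ge n^{-1/4}$. We write $\Phi$ for the expression inside $\Theta(\cdot)$ above.

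1. We construct networks of maximum degree four on which an efficient source forces every randomized administrator to make $\Omega(\Phi)$ probes in expectation. In particular, a lag of one time unit can force $\Omega(n^{1/4})$ probes, and a loss of one percent of the infection count can force $\Omega(n^{1/3})$.
2. We give a strategy that finds every efficient source on every network with $O(\Phi)$ expected probes. The two bounds match up to absolute constants.
3. In the game with a fixed cost per probe and efficient sources, we show that $\Phi$ is the worst-case threshold, up to constants, for the ratio of the administrator's gain to that cost.

The closest earlier results concern two extremes. If infectors always lie on shortest paths, the binary search of Emamjomeh-Zadeh, Kempe and Singhal [10] needs only logarithmically many probes. Deligkas, Mertzios and Spirakis [11] proved linear lower bounds for approximately shortest directions, but their adversary's answers contain cycles and cannot come from an infection. If the source is unconstrained, the problem is a form of local search. Aldous's method [12] then needs $O(\sqrt n)$ probes, and hidden-path constructions give matching or nearly matching lower bounds [12]–[15]. Those constructions delay almost every node by about the length of the hidden path, so on their own they give only the term $k$ in $\Phi$. To our knowledge, the fourth-root and cube-root terms are new, both as lower bounds and as upper bounds.

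We borrow several tools. The opening stage of our search is Aldous's method. Its second stage uses the majority-hypothesis idea from exact learning [16] and multiplicative weights [17]. The lower bound uses a hidden path with a clock coordinate [14] and the tail-resampling argument of Aaronson [13]. The new ingredients are a network in which the delays needed for hiding are offset by punctual nodes that reveal almost nothing, and a search that exploits efficiency without losing a logarithmic factor.

Section II formulates the problem. Sections III and IV give the strategies of the administrator and the source. Section V derives the value of the game and the results on equilibria, and Section VI concludes. Longer proofs are in the appendices.

## II. Problem Formulation

Let $G=(V,E)$ be a connected, locally finite graph with hop distance $d$, and let $B(v,r)=\{y:d(v,y)\le r\}$. Logarithms are to base 2.

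A source $v^*$ starts an infection at a time $t_0$. As in [1], an infection strategy $\Lambda$ assigns a rate $\lambda(e)$ to each edge, and the infection takes time $1/\lambda(e)$ to cross $e$. We use the homogeneous rate bound of [1, Sec. IV-B], scaled so that $0\le\lambda(e)\le1$. Let $\mu(v)$ be the least total crossing time of a path from $v^*$ to $v$.

Each node $v\ne v^*$ with $\mu(v)<\infty$ has an *infector* $\pi(v)$, its predecessor on a fastest path. The source breaks ties. Thus

$$\mu(v)\ge d(v^*,v),\qquad \mu(\pi(v))\le\mu(v)-1. \tag{1}$$

The nodes $\pi(v),\pi^2(v),\dots,v^*$ are the *ancestors* of $v$.

### A. Network Administrator

After an elapsed time $t_{\rm obs}$, the administrator sees the infected set $V_I=\{v:\mu(v)\le t_{\rm obs}\}$. It knows $G$, but not $t_0$, $t_{\rm obs}$ or $\Lambda$. It then probes nodes one at a time, and may randomize and adapt to earlier answers.

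A probe of $v\in V_I$ returns the time stamp $\tau(v)=t_0+\mu(v)$ and either $\pi(v)$ or the fact that $v=v^*$. A probe outside $V_I$ returns $\tau(v)=\infty$. The source is *found* when it is probed. This administrator is stronger than the one in [1], whose suspect set is a particular non-adaptive choice of probes.

### B. Infection Source

Define

$$N(t)=|\{v:\mu(v)\le t\}|,\qquad b(t)=|B(v^*,t)|,$$

both of which vanish for $t<0$. Flooding, in which every rate is 1, has $N(t)=b(t)$.

**Definition 1.** Let $k\ge0$ and $0\le\varepsilon\le1/2$. An infection strategy is *$(k,\varepsilon)$-efficient* if

$$N(t)\ge(1-\varepsilon)\,b(t-k)\qquad\text{for all }t\le t_{\rm obs}.$$

This is a condition on counts only, so an individual node may be delayed for arbitrarily long. It is imposed at all times, which protects the source's reward whenever the observation happens to take place. Section IV-C shows what happens if only the final count matters.

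For example, DIS with safety margin $d_s$ and integer observation time $t$ is $(2d_s,0)$-efficient. For $m<d_s$, it uses the rate $(t-2d_s+m)/(t-m)$ in the subtree that hangs from the $m$th node of its dominant path, and it uses rate 1 elsewhere. This delays each node of $B(v^*,t-2d_s)$ by at most $2d_s$.

### C. Strategic Game

For a given network, consider the least expected number of probes with which the administrator can guarantee to find the source, over all sources, start times, observation times and $(k,\varepsilon)$-efficient strategies with $|V_I|\le n$. Let $Q(n,k,\varepsilon)$ be the supremum of this number over networks. Put

$$\Phi(n,k,\varepsilon)=\min\big\{\sqrt n,\ \max\{k,(kn)^{1/4},(\varepsilon n)^{1/3}\}\big\}.$$

We call $(n,k,\varepsilon)$ *admissible* if $0\le\varepsilon\le1/2$, $k\ge0$, and either $k\ge1$ or $\varepsilon\ge n^{-1/4}$. In that case $\Phi\ge n^{1/4}$.

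Two cases follow from known results.

**Proposition 1.** *If $G$ is a tree, or if $\Lambda$ is $(k,0)$-efficient with $k<1$, then $\log|V_I|+1$ probes suffice.*

*Proof.* By [10], a target in a connected $n$-node graph can be identified with $\log n$ queries if each query at another node returns a neighbor on a shortest path to the target. We apply this to the graph induced by $V_I$. It suffices to show that $d(v^*,\pi(v))=d(v^*,v)-1$ for every infected $v\neq v^*$.

This is clear on a tree. In the second case, let $j=d(v^*,v)$. If $j+k\le t_{\rm obs}$, then at least $b(j)$ nodes are infected by time $j+k$. They all lie in $B(v^*,j)$, so $v$ is one of them. If $j+k>t_{\rm obs}$, then $\mu(v)\le t_{\rm obs}<j+k$. Either way $\mu(v)<j+1$, and (1) gives $d(v^*,\pi(v))<j$. ∎

A safety margin on a tree therefore gives no protection against these probes. Polynomial lower bounds require cycles.

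## III. Probing Strategy for the Network Administrator

In this section $n=|V_I|$. We describe a procedure with a budget parameter $L\ge16$, a power of two. Throughout a run, $u$ denotes the probed node with the smallest time stamp so far. The run halts as soon as the source is found.

### A. Reaching a Time with Few Overdue Nodes

Call $v$ *overdue at time $t$* if $d(v^*,v)\le t-L$ and $\mu(v)>t$.

In **Stage 1**, the administrator probes $3L$ independent uniform nodes of $V_I$. It then probes $\pi(u)$ a further $2L$ times, updating $u$ after each probe. Let $u_1$ be the resulting value of $u$.

Sampling takes the administrator back to a time when only about $n/L$ nodes were infected. Before that time, efficiency allows only about $kn/L^2+\varepsilon n/L$ overdue nodes. We will see that $O(L)$ probes can cope with $L^2$ overdue nodes. Balancing these quantities gives the exponents $1/4$ and $1/3$.

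**Lemma 1.** *Let $\Lambda$ be $(k,\varepsilon)$-efficient. With probability at least $1-e^{-3}$, the following hold.*

*(a) If $n\le2L^2$, then Stage 1 finds the source.*

*(b) If $n>2L^2$, $k\le L$, $4kn\le L^4$ and $4\varepsilon n\le L^3$, then either Stage 1 finds the source, or*

$$\mu(u_1)<n\quad\text{and at most }L^2\text{ nodes are overdue at each time }t\le\mu(u_1). \tag{2}$$

The proof is in Appendix A.

### B. Testing and Descending

Stage 2 is run only if $n>2L^2$. For each $v\in V_I$, fix a set $K(v)$ of $2L^2$ nodes of $G$ nearest to $v$, and let $\rho(v)$ be the largest distance from $v$ to a node of $K(v)$. Then

$$B(v,\rho(v)-1)\subseteq K(v)\subseteq B(v,\rho(v)).$$

A *hypothesis* is a pair $h=(v_h,a_h)$, where $v_h\in V_I$ and $a_h$ is an integer in $[\tau(u_1)-n-1,\tau(u_1)]$. It proposes a source and a start time, and predicts that $v$ is not infected before

$$f_h(v)=a_h+d(v_h,v).$$

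Let $H$ be the set of hypotheses, and put $\delta=L^{-1/2}$.

> **Stage 2.** Give every hypothesis weight 1. Repeat the following round.
>
> 1. For each $v\in V_I$, let $q(v)$ be the least integer such that the hypotheses with $f_h(v)\le q(v)$ carry at least a fraction $\delta$ of the total weight.
> 2. Choose $\hat v\in V_I$ to minimize $q(v)+\rho(v)$, and set $\theta=q(\hat v)+\rho(\hat v)+L+1$.
> 3. Probe a uniform node of $K(\hat v)$.
> 4. *Miss.* If $\tau(u)>\theta$, halve the weight of every $h$ with $f_h(\hat v)\le q(\hat v)$, and end the round.
> 5. *Descent.* Otherwise, while $\tau(u)\ge q(u)$, probe a uniform node of $K(u)$ and then probe $\pi(u)$. Afterwards, give weight 0 to every $h$ with $f_h(u)>\tau(u)$.
>
> Abandon the run if the total weight becomes 0.

Step 2 is what makes descents short. A descent can continue far below $\theta$ only through nodes with large $\rho$. The neighborhoods of such nodes are thin, so a random probe there is likely to jump a long way along the chain of ancestors.

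**Lemma 2.** *Conditioned on any history before it starts, a descent makes at most $142L$ probes in expectation.*

A completed descent shrinks the total weight by a factor $\delta$, which is polynomially small in $n$. So a constant expected number of descents is enough.

**Lemma 3.** *Suppose that (2) holds and $L\ge n^{1/4}$. Then Stage 2 finds the source with at most $10^4L$ probes in expectation.*

The proofs are in Appendices B and C.

### C. The Complete Strategy

Run both stages for $L=16,32,64,\dots$, each time afresh, and abandon Stage 2 after $10^5L$ probes.

**Theorem 1.** *There is an absolute constant $C$ with the following property. On every network, this strategy finds every $(k,\varepsilon)$-efficient source with at most $C\,\Phi(|V_I|,\max\{k,1\},\varepsilon)$ probes in expectation. The strategy does not depend on $k$ or $\varepsilon$.*

*Proof.* Write $\Phi_1=\Phi(n,\max\{k,1\},\varepsilon)$, and let $L\ge\max\{16,2\Phi_1\}$. Either $n\le2L^2$, or $L$ satisfies the numerical conditions of Lemma 1(b) and $L\ge n^{1/4}$. By Lemmas 1 and 3 and Markov's inequality, the run with parameter $L$ fails with probability at most $e^{-3}+1/10<1/4$.

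Each run costs $O(L)$ probes. Beyond the first such $L$, the cost doubles from run to run, while the probability of reaching the next run falls by a factor of at least four. The expected total is $O(\Phi_1)$. ∎

## IV. Infection Strategy for the Source

Fix $L=2^\beta\ge16$ and $M=2^\gamma$, with integers $\beta$ and $0\le\gamma\le L$. The source will hide a path of length $L$ inside a maze, which requires delaying $O(L^2)$ nodes. Large trees, all infected on time, will make up for the resulting deficit. The difficulty is to place these trees so that their time stamps do not point to the source.

### A. The Network

The network $G(L,M)$ has four parts. Below, $w$ ranges over $\{0,1\}^\beta$.

- **Maze.** For $0\le i\le L$, layer $i$ consists of the pairs $(i,\omega)$, where $\omega$ is a binary word of length $\min\{i,\beta\}$. For $i<L$, join $(i,\omega)$ to the two nodes of layer $i+1$ obtained by appending a bit to $\omega$ and keeping at most the last $\beta$ bits. Let $o$ be the single node of layer 0, and let $e_w=(L,w)$.
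- **Return tree.** Attach at $o$ a complete binary tree of depth $\beta$, with leaves $y_w$.
- **Handles.** Join $e_w$ to $y_w$ by a new path of length $10L$, with two marked nodes:

$$e_w\ \overset{4L}{\text{———}}\ s_w\ \overset{2L}{\text{———}}\ z_w\ \overset{4L}{\text{———}}\ y_w .$$

- **Brooms.** Attach at each $z_w$ a tree of depth $14L$ that branches in two until depth $\gamma$ and then continues as $M$ paths.

The first three parts form the *frame*. The maze has at most $L^2$ nodes and the frame has at most $12L^2$. The whole network has at most $26L^2M$ nodes, and its maximum degree is four.

Define a *default tree* rooted at $o$ as follows. Each maze node other than $o$ takes a fixed parent in the preceding layer. The return tree and the brooms are directed away from their roots. The interior of handle $w$ is directed from $y_w$ towards $e_w$. Let $\sigma(v)$ be $5L$ plus the depth of $v$ in this tree. Then $\sigma\le16L$ on the frame, and $\sigma(z_w)=9L+\beta$.

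### B. The Hidden-Path Strategy

For $x\in\{0,1\}^L$, let $p_i(x)$ be the node of layer $i$ labeled by the last $\min\{i,\beta\}$ bits of $x_1\cdots x_i$. Let $w(x)$ be the last $\beta$ bits of $x$. The nodes $p_0(x),\dots,p_L(x)$ form a path from $o$ to $e_{w(x)}$. Let $U_x$ be the tree formed by this path, the interior of handle $w(x)$, and broom $w(x)$.

The strategy $\Lambda_x$ has source $s_{w(x)}$ and start time 0.

- It infects $U_x$ at rate 1. In particular, $p_i(x)$ is infected at time $5L-i$.
- It infects each $v\notin U_x$ at time $\sigma(v)$, from the default parent of $v$.
- It gives every other edge rate 0.

The second rule needs no rate above 1. Indeed, the default parent of $v\notin U_x$ either lies outside $U_x$ and is infected at time $\sigma(v)-1$, or lies on the hidden path and is infected by time $5L\le\sigma(v)-1$. We take $t_{\rm obs}=23L+\beta$, the time at which the last node is infected. Thus $V_I=V$ for every $x$.

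**Lemma 4.** *Every $\Lambda_x$ has the following properties.*

*(a) It is $(k,0)$-efficient if $k$ is an integer with $1\le k\le L$ and $kM\ge12L^2$.*

*(b) It is $(0,\varepsilon)$-efficient if $\varepsilon M\ge12L$.*

For large $k$ we use the maze by itself. Here $U_x$ is just the hidden path, and the source is $p_L(x)$. The node $p_i(x)$ is infected at time $L-i$. Every other node of layer $i$ is infected at time $L+i$ from its default parent. All nodes are infected by $t_{\rm obs}=2L$, so this strategy is $(k,0)$-efficient for every $k\ge2L$.

**Lemma 5.** *In either network, let $X$ be uniform on $\{0,1\}^L$ and let the source use $\Lambda_X$. Then every probing strategy satisfies*

$$\mathbb P(\text{source is found})\le\frac{10}{L}\,\mathbb E[\text{number of probes}].$$

The proofs are in Appendices D and E.

### C. The Lower Bound

Choosing $L$ of order $\Phi$, and $M$ as large as the node budget allows, gives the following result. The parameters are checked in Appendix F.

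**Theorem 2.** *There is an absolute constant $n_0$ such that the following holds for all admissible $(n,k,\varepsilon)$ with $n\ge n_0$. There are a network with at most $n$ nodes and maximum degree four, an observation time, and a distribution over sources and $(k,\varepsilon)$-efficient strategies that infect the whole network, against which every probing strategy satisfies*

$$\mathbb P(\text{source is found})\le\frac{320}{\Phi(n,k,\varepsilon)}\,\mathbb E[\text{number of probes}].$$

If only the final count matters, the source can hide at no cost. Attach a path of length $2L$ to the node $o$ of the maze, infect that path at rate 1, and observe at time $3L$. The source then finishes at the same time as flooding, while the proof of Lemma 5 still forces $\Omega(L)=\Omega(\sqrt n)$ probes. This is the classical local search bound, and it is the reason that Definition 1 refers to all times.

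## V. Value of the Game and Nash Equilibria

**Theorem 3.** *For all admissible $(n,k,\varepsilon)$,*

$$Q(n,k,\varepsilon)=\Theta\big(\Phi(n,k,\varepsilon)\big),$$

*with absolute implied constants. The same holds if the supremum is restricted to networks of maximum degree four.*

*Proof.* The function $\Phi$ is nondecreasing in $n$. If $k<1$, admissibility gives $\Phi(n,1,\varepsilon)=(\varepsilon n)^{1/3}=\Phi(n,k,\varepsilon)$. So Theorem 1 gives the upper bound. Theorem 2 gives the lower bound for $n\ge n_0$. For $n<n_0$ it suffices that at least one probe is needed. ∎

We now use utilities of the form considered in [1]. Fix an observation time, and let nature draw the source node from a known distribution. The source chooses among the $(k,\varepsilon)$-efficient strategies, and the administrator may stop probing at any point. Both may randomize. For positive constants $g_a,c_a,g_s,c_s$, their utilities are

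$$u_a=g_a\mathbf 1_{\rm found}-c_a\cdot(\text{number of probes}),\qquad u_s=g_s|V_I|-c_s\mathbf 1_{\rm found}.$$

**Theorem 4.** *Let $(n,k,\varepsilon)$ be admissible, and let $\Phi=\Phi(n,k,\varepsilon)$.*

*(a) Suppose that every ball of radius $t_{\rm obs}$ has at most $n$ nodes. In every Nash equilibrium, the source is found with probability at least $1-Cc_a\Phi/g_a$.*

*(b) Suppose that $n\ge n_0$ and $g_a\le c_a\Phi/320$. For some network with at most $n$ nodes and maximum degree four, some source distribution and some observation time, there is a Nash equilibrium in which every node is infected and no node is probed.*

*Proof.* For (a), the strategy of Theorem 1 guarantees the administrator an expected utility of at least $g_a-Cc_a\Phi$. Its equilibrium utility is at most $g_a\mathbb P(\text{found})$, and the claim follows.

For (b), take the network and distribution of Theorem 2. Nature draws the source node from the marginal distribution, and the source draws its strategy from the conditional distribution. Every probing strategy has expected utility at most

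$$(320g_a/\Phi-c_a)\,\mathbb E[\text{number of probes}]\le0,$$

so not probing is a best response. The source then receives $g_s|V|$, which is its largest possible utility. ∎

## VI. Conclusion

Adaptive probes that read time stamps and infectors reduce the administrator's task on trees to binary search. On general networks, their worst-case power against efficient sources is given by Theorem 3, up to constant factors. A single time unit of lag in the infection count separates logarithmic from fourth-root probing cost.

We have not determined the value when $k<1$ and $0<\varepsilon<n^{-1/4}$. We have also not treated the distance-dependent rate bounds allowed in [1], or nodes that give false answers. It would be of interest to know whether the exponents decrease on planar networks.

## Appendix A: Proof of Lemma 1

The *rank* of an infected node is the number of nodes infected strictly before it. At least $n/L$ nodes of $V_I$ have rank less than $n/L$. Let $u_0$ be the earliest of the $3L$ samples. With probability at least $1-(1-1/L)^{3L}\ge1-e^{-3}$, the rank of $u_0$ is less than $n/L$. Assume that this occurs.

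Each probe of $\pi(u)$ lowers the rank of $u$, and only the source has rank 0. If $n\le2L^2$, the rank of $u_0$ is less than $2L$, which proves (a).

For (b), suppose that the source has not been found. Then $\mu(u_1)\le\mu(u_0)-2L$ by (1). For $t\le\mu(u_1)$ we have $t+k<\mu(u_0)\le t_{\rm obs}$, so efficiency gives

$$b(t)\le\frac{N(t+k)}{1-\varepsilon}<\frac{2n}{L}. \tag{3}$$

In particular, $B(v^*,\mu(u_1))$ is not the whole graph. It therefore contains a node at each integer distance up to $\mu(u_1)$ from $v^*$. Hence $\mu(u_1)<b(\mu(u_1))<n$.

Now fix $t\le\mu(u_1)$ and $t'\in[t-L,t]$. A node that is overdue at time $t$ lies in $B(v^*,t')$ and is uninfected at time $t'$. The number of overdue nodes is therefore at most

$$b(t')-N(t')\le b(t')-b(t'-k)+\varepsilon b(t).$$

Average this bound over $t'\in[t-L,t]$. We have

$$\int_{t-L}^{t}\big(b(t')-b(t'-k)\big)\,dt'\le\int_{t-k}^{t}b(t')\,dt'\le k\,b(t).$$

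By (3), the number of overdue nodes is at most $2kn/L^2+2\varepsilon n/L\le L^2$. ∎

## Appendix B: Proof of Lemma 2

An *iteration* is one pass through the while loop, and costs at most two probes. We use the following elementary fact. If each trial of a sequence succeeds with conditional probability at least $p$, and there can be at most $m$ successes, then the expected number of trials is at most $m/p$.

Let $z=\theta-\tau(u)$. Initially $z\ge0$, and each iteration increases $z$ by at least 1. So at most $4L$ iterations start with $z<4L$.

Consider an iteration that starts with $z\in[Z,2Z)$, where $Z=2^i\cdot4L$ and $i\ge0$. The loop condition and the choice of $\hat v$ give

$$\theta\le q(u)+\rho(u)+L+1\le\tau(u)+\rho(u)+L+1.$$

Hence $\rho(u)-1\ge Z-L-2\ge Z/2$, and so

$$B(u,Z/2)\subseteq K(u). \tag{4}$$

Call the iteration *far* if $u$ has at least $Z/4$ ancestors, and *near* otherwise.

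**Far iterations.** The $Z/8$ ancestors $\pi^j(u)$ with $Z/8<j\le Z/4$ lie in $K(u)$, by (4). The random probe hits one of them with probability $Z/(16L^2)$. By (1), a hit increases $z$ by more than $Z/8$, so at most eight hits start in the range $[Z,2Z)$. The expected number of far iterations in this range is thus at most $128L^2/Z$. Summing over $i\ge0$ gives $64L$.

**Near iterations.** Let $F$ consist of the first $L$ nodes of $V_I$ in order of infection, with ties broken arbitrarily. A node of $F$ has fewer than $L$ ancestors, so $F\subseteq B(v^*,L)$.

In a near iteration, $d(u,v^*)<Z/4$. Since $L\le Z/4$, (4) gives $F\subseteq K(u)$. The random probe therefore hits $F$ with probability $1/(2L)$. The expected number of near iterations up to and including the first such hit is at most $2L$. After that hit, $u$ has rank less than $L$, so at most $L$ further iterations of any kind occur.

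The expected number of iterations is at most $4L+64L+2L+L=71L$. ∎

## Appendix C: Proof of Lemma 3

By (2), the hypothesis $h^*=(v^*,\lfloor t_0\rfloor)$ belongs to $H$. For every $v$,

$$f_{h^*}(v)\le\tau(v),\qquad t_0+d(v^*,v)<f_{h^*}(v)+1. \tag{5}$$

The first inequality shows that $h^*$ is never given weight 0. Call a round *critical* if $f_{h^*}(\hat v)\le q(\hat v)$. The weight of $h^*$ is halved exactly in the critical rounds that are misses.

**Step 1: A critical round is a miss with conditional probability at most $1/2$.** If $\tau(u)\le\theta$ at the start of the round, a miss is impossible. Otherwise, $t=\theta-t_0$ satisfies $t<\mu(u_1)$. By (5), every $y\in K(\hat v)$ has

$$d(v^*,y)\le d(v^*,\hat v)+\rho(\hat v)<q(\hat v)+1-t_0+\rho(\hat v)=t-L.$$

So every $y\in K(\hat v)$ with $\tau(y)>\theta$ is overdue at time $t$. By (2), at most half of the $2L^2$ nodes of $K(\hat v)$ are overdue.

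**Step 2: Counting rounds.** Fix $j$. Among the first $j$ rounds that are started, let $m$ be the number of misses, $m^*$ the number of critical misses, and $S$ the number of rounds that are not misses. Step 1 gives $\mathbb E m^*\le\mathbb E S$.

A miss multiplies the total weight by at most $1-\delta/2$. After a completed descent, every surviving hypothesis has $f_h(u)\le\tau(u)<q(u)$. By the minimality of $q(u)$, the descent multiplies the total weight by less than $\delta$. Every round counted by $S$ completes a descent, except possibly one that finds the source. Comparing the weight of $h^*$ with the total weight gives

$$2^{-m^*}\le|H|\,\delta^{S-1}(1-\delta/2)^m.$$

Take logarithms and expectations, and use $-\log(1-\delta/2)\ge\delta/2$. This yields

$$\big(\tfrac12\log L-1\big)\,\mathbb E S+\frac{\mathbb E m}{2\sqrt L}\le\log|H|+\tfrac12\log L.$$

Here $|H|\le n(n+2)\le n^3$ and $L<n\le L^4$, so the right side is at most $4\log n\le16\log L$. Since $L\ge16$, we have $\tfrac12\log L-1\ge\tfrac14\log L$ and $\log L\le\sqrt L$. It follows that

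$$\mathbb E S\le64,\qquad \mathbb E m\le32L.$$

These bounds do not depend on $j$, so they also hold for the entire stage. In particular, the stage ends almost surely, and it can end only by finding the source. By Lemma 2, its expected number of probes is at most $32L+64(1+142L)\le10^4L$. ∎

## Appendix D: Proof of Lemma 4

Let $w=w(x)$. Call $v$ *punctual* if $\mu(v)=d(s_w,v)$.

A path from $s_w$ needs $4L$ steps to reach an end of handle $w$. Hence every node within distance $4L$ of $s_w$ lies in $U_x$ and is punctual. In particular $z_w$ is punctual, and so is all of broom $w$.

We claim that the other brooms are also punctual. Let $w'\ne w$, and consider a path from $s_w$ to $z_{w'}$. It leaves handle $w$ through $e_w$ after $4L$ steps, or through $y_w$ after $6L$ steps. It finishes with $4L$ steps from $y_{w'}$, or with $6L$ steps from $e_{w'}$. Unless it uses both $e_w$ and $y_{w'}$ in this way, its length is at least $10L$.

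A path from $e_w$ to $y_{w'}$ either traverses a whole handle or passes through $o$, so its length is at least $L+\beta$. Since $\beta\le L$, we obtain

$$d(s_w,z_{w'})=4L+(L+\beta)+4L=\sigma(z_{w'}).$$

Thus $z_{w'}$ and its broom are punctual, as claimed.

Only frame nodes can therefore be late. There are at most $12L^2$ of them, and all are infected by time $16L$. Consequently $N(t)=b(t)$ for $t\le4L$ and for $t\ge16L$, while

$$N(t)\ge b(t)-12L^2\qquad\text{for }4L<t<16L. \tag{6}$$

Since $\gamma\le L$, broom $w$ has $M$ nodes at each integer distance in $[3L,16L]$ from $s_w$. For $t$ in the range of (6) and integer $k\le L$, this gives

$$b(t)-b(t-k)\ge kM,\qquad b(t)\ge LM.$$

Under the assumption of (a), the first inequality and (6) give $N(t)\ge b(t-k)$. Under the assumption of (b), the second inequality and (6) give $N(t)\ge(1-\varepsilon)b(t)$. ∎

## Appendix E: Proof of Lemma 5

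The claimed inequality is linear in the administrator's mixed strategy, so we may assume that the strategy is deterministic. Let $A(x)$ be the set of nodes that it probes against $\Lambda_x$.

Choose $J$ uniformly from $\{0,\dots,L/2-1\}$, independently of $X$. Obtain $Y$ from $X$ by keeping the first $J$ bits and resampling the rest. The triples $(X,Y,J)$ and $(Y,X,J)$ have the same distribution. Define the *tail*

$$U_x^j=U_x\setminus\{p_0(x),\dots,p_{j-1}(x)\}.$$

A node outside $U_X^J\cup U_Y^J$ gives the same answer under $\Lambda_X$ and $\Lambda_Y$. Indeed, such a node either gives its default answer under both, or equals $p_i(X)=p_i(Y)$ for some $i<J$. In the latter case its infector $p_{i+1}$ is also common to both. The snapshot $V_I=V$ is the same as well.

We claim that every fixed node $v$ satisfies

$$\mathbb P(v\in U_Y^J\mid X)\le5/L. \tag{7}$$

If $v$ lies in the interior of handle $w$ or in broom $w$, the event requires $w(Y)=w$. This has probability $1/L$, because $J\le L-\beta$. Nodes of the return tree other than $o$ never lie in a tail.

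If $v$ lies in layer $i$ of the maze, the event requires $J\le i$. Given $J=j\le i$, the last $\min\{i-j,\beta\}$ bits of the label of $p_i(Y)$ are fresh. The probability is therefore at most

$$\frac2L\sum_{0\le j\le\min\{i,\,L/2-1\}}\Big(2^{-(i-j)}+\frac1L\Big)\le\frac4L+\frac1L.$$

This proves (7).

The set $A(X)$ is determined by $X$, so a union bound gives

$$\mathbb P\big(A(X)\cap U_Y^J\ne\emptyset\big)\le\frac5L\,\mathbb E|A(X)|.$$

By symmetry, the same bound holds for the event $A(Y)\cap U_X^J\ne\emptyset$.

Suppose that neither event occurs. If the two runs have agreed so far, their next probe is the same node. That node belongs to $A(X)\cap A(Y)$, so it lies outside both tails and gives the same answer. By induction, the runs coincide and never probe $U_X^J$, which contains the source of $\Lambda_X$. Hence the source is found with probability at most $(10/L)\,\mathbb E|A(X)|$. ∎

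## Appendix F: Proof of Theorem 2

Write $\Phi=\Phi(n,k,\varepsilon)$, and let $L$ be the power of two with $\Phi/32<L\le\Phi/16$. Since $\Phi\ge n^{1/4}$, we can choose $n_0$ so that $L\ge\max\{16,\log n\}$ for $n\ge n_0$. Also $256L^2\le n$.

Because $10/L<320/\Phi$, Lemma 5 reduces the theorem to finding a network from Section IV that has at most $n$ nodes and whose strategies $\Lambda_x$ are $(k,\varepsilon)$-efficient. Note that efficiency is preserved when $k$ or $\varepsilon$ increases.

Suppose first that $k\ge\max\{(kn)^{1/4},(\varepsilon n)^{1/3}\}$. Then $k\ge\Phi\ge2L$, and the maze by itself suffices.

Otherwise, the maximum in the definition of $\Phi$ is either $(\varepsilon n)^{1/3}$, or $(kn)^{1/4}$ with $k<n^{1/3}$. It is then at most $n^{1/3}$, so it equals $\Phi$. Let $M$ be the largest power of two with $26L^2M\le n$. Then $M>n/(52L^2)$ and $0\le\log M\le L$. We use $G(L,M)$.

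If $\Phi=(\varepsilon n)^{1/3}$, then

$$\varepsilon M>\frac{\Phi^3}{52L^2}\ge\frac{16^3}{52}\,L\ge12L,$$

and Lemma 4(b) applies.

In the remaining case, $\Phi=(kn)^{1/4}>(\varepsilon n)^{1/3}$, and admissibility forces $k\ge1$. Put $\kappa=\min\{\lfloor k\rfloor,L\}$. Since $k\le\Phi<32L$, we have $\kappa\ge k/32$. Therefore

$$\kappa M>\frac{\Phi^4}{32\cdot52\,L^2}\ge\frac{16^4}{1664}\,L^2\ge12L^2,$$

and Lemma 4(a) applies with lag $\kappa\le k$. ∎
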